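\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sav}[1]{\langle\overline{#1}\rangle}
\newcommand{\mav}[1]{\langle\widehat{#1}\rangle}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ms}{\mathrm{s}}
\newcommand{\mth}{\mathrm{th}}
\newcommand{\muc}{\mathrm{uc}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\overline{\mathcal{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\runin}[1]{\medskip\noindent\textit{#1}.}

\begin{document}

\title{Upcrossing-rate response of a stochastically driven dendrite\\ from a single integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of a result of Gowers and Richardson for an infinite passive dendrite with uniform, exponentially filtered synaptic drive, treated in the Gaussian approximation. If the mean excitatory rate and driving force are non-zero, the linear response of the upcrossing rate to modulated excitation falls as $1/\sqrt{i\omega}$ at high frequency. The cascade of covariance equations in the original derivation is replaced by one elementary integral, which supplies both the steady state and the exact linear response. Up to an error $O(1/\omega)$, the response is found to be proportional to the input impedance at half the driving frequency. The same argument covers a finite dendrite with sealed ends.
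\end{abstract}

\maketitle

\section{Introduction}
The speed at which a population of neurons can follow its input depends on the high-frequency response of the individual cells. For Gaussian voltage fluctuations a tractable proxy for firing is Rice's rate of threshold upcrossings \cite{Rice}, whose linear response was calculated for isopotential neurons by Badel \cite{Badel}. For spatially extended neurons, voltage statistics have been obtained under white and filtered noise \cite{TW,TWR}, and steady-state upcrossing rates have been derived for several geometries using Green's functions \cite{GTR}.

Gowers and Richardson \cite{GR} solved the dynamic problem for an infinite dendrite with uniform conductance-based drive in the Gaussian approximation. Their main result is that the response to weakly modulated excitation decays only as $1/\sqrt{i\omega}$. To reach it they solve a cascade of differential equations for the equal-time spatial covariances, once in the steady state and again under modulation.

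Here we work with the covariance at two different times, for which no cascade is needed. The tools are standard: an integrating factor, the semigroup identity used for covariances of the stochastic heat equation \cite{Walsh,BT}, and the sum and difference times used for periodically modulated noise \cite{GNP}. The simplification comes from noticing that every term of the steady-state and modulated problems is an instance of the same integral. We first evaluate that integral. We then read off the steady state, the full linear response and the high-frequency law, Eq.~(\ref{main}). Only the model is taken from Ref.~\cite{GR}.

\section{Model}
The voltage along the infinite dendrite is $V(x,t)=\av{V}(t)+v(x,t)$. The synaptic conductances per unit capacitance are $\av{H_\ms}(t)+h_\ms(x,t)$, where $\ms=\me,\mi$ labels excitation and inhibition. Write $\cE_\ms=E_\ms-\av{V}$ for the driving forces and $\cH=\alpha_\ell+\av{H_\me}+\av{H_\mi}$ for the total mean conductance. The Gaussian model of Ref.~\cite{GR}, which omits the products $vh_\ms$, has means
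\begin{align}
\partial_t\av{V}&=\alpha_\ell(E_\ell-\av{V})+\sum_\ms\av{H_\ms}\cE_\ms,\nonumber\\
\tau_\ms\partial_t\av{H_\ms}&=\alpha_\ms-\av{H_\ms} \label{mean}
\end{align}
and fluctuations
\begin{align}
\partial_tv&=D\partial_x^2v-\cH v+\sum_\ms\cE_\ms h_\ms,\nonumber\\
\tau_\ms\partial_th_\ms&=-h_\ms+\sqrt{\alpha_\ms\lambda_\ms}\,\eta_\ms. \label{fluc}
\end{align}
The $\eta_\ms$ are independent unit Gaussian space-time white noises. The constants $\alpha_\ell,D,\tau_\ms,\lambda_\ms$ are positive, the rates $\alpha_\ms(t)$ are bounded and non-negative, and the system has been running since $t=-\infty$.

We use $\av{v^2}_x=\av{v(x,t)v(0,t)}$, and likewise for other products, dropping the subscript when $x=0$. The upcrossing rate $r_\muc$ of a threshold $V_\mth$ at the origin is an explicit function of $\av{V}$, $\av{\dot V}$, $\av{v^2}$, $\av{\dot v^2}$ and $\av{v\dot v}=\partial_t\av{v^2}/2$ (Appendix A). The task is therefore to find the two variances.

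\runin{Two-time covariance}
Because $\cH$ does not depend on position, an integrating factor makes the leak constant. Put
\begin{equation}
u=e^{\phi}v,\qquad f_\ms=e^{\phi}\cE_\ms,\qquad \dot\phi=\cH-1/\tau_v, \label{factor}
\end{equation}
with a constant $\tau_v>0$ that keeps $e^\phi$ bounded in the past. The choice $1/\tau_v=\alpha_\ell$ always does so. For steady or harmonic drive we instead take $1/\tau_v$ to be the time average of $\cH$, and give $\phi$ zero average. Now
\begin{equation}
\partial_tu=D\partial_x^2u-u/\tau_v+\sum_\ms f_\ms h_\ms, \label{cable}
\end{equation}
a cable equation with Green's function $g(x,a)=e^{-a/\tau_v-x^2/4Da}/\sqrt{4\pi Da}$. Each $h_\ms$ is exponentially filtered white noise, so the source in Eq.~(\ref{cable}) has covariance $\delta(x_1-x_2)K(t_1,t_2)$. Here $K$ is symmetric and, for $t_1\ge t_2$,
\begin{align}
K(t_1,t_2)&=\sum_\ms f_\ms(t_1)f_\ms(t_2)A_\ms(t_2)\,e^{-(t_1-t_2)/\tau_\ms},\nonumber\\
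A_\ms(t)&=\frac{\lambda_\ms}{\tau_\ms^2}\int_0^\infty\! da\,e^{-2a/\tau_\ms}\alpha_\ms(t-a). \label{K}
\end{align}
The field $u$ is the convolution of $g$ with the source, and $\int dy\,g(x-y,a_1)g(y,a_2)=g(x,a_1+a_2)$. Hence $U=\av{u(x,t_1)u(0,t_2)}$ is
\begin{equation}
U=\int_0^\infty\!\!\!\int_0^\infty\!\! da_1da_2\,g(x,a_1\!+\!a_2)K(t_1\!-\!a_1,t_2\!-\!a_2). \label{U}
\end{equation}
At $t_1=t_2$ we have $\av{u^2}_x=U$ and $\av{\dot u^2}_x=\partial_{t_1}\partial_{t_2}U$ (see Appendix B for differentiability). Undoing Eq.~(\ref{factor}),
\begin{align}
\av{v^2}_x&=e^{-2\phi}\av{u^2}_x,\nonumber\\
\av{\dot v^2}_x&=e^{-2\phi}\big(\av{\dot u^2}_x-\dot\phi\,\partial_t\av{u^2}_x+\dot\phi^2\av{u^2}_x\big). \label{undo}
\end{align}
Equations (\ref{K})--(\ref{undo}) give the variances for arbitrary bounded rates, with no linearisation.

\runin{The basic integral}
The map from $K$ to $U$ is linear, and we will need it only for
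\begin{equation}
K=e^{z(t_1+t_2)-b|t_1-t_2|},\qquad \mathrm{Re}\,z=0,\quad \mathrm{Re}\,b>0. \label{exp}
\end{equation}
Let $\Delta=t_1-t_2$ and change variables in Eq.~(\ref{U}) to $a=a_1+a_2$ and $y=\Delta-a_1+a_2$. This gives $U=e^{z(t_1+t_2)}F(\Delta)$ with
\begin{equation}
F(\Delta)=\int_0^\infty\! da\,g(x,a)e^{-za}\left[\frac12\int_{\Delta-a}^{\Delta+a}\!dy\,e^{-b|y|}\right].
\end{equation}
At $\Delta=0$ the bracket equals $(1-e^{-ba})/b$ and its second derivative equals $-be^{-ba}$. We may differentiate under the integral because $e^{-b|y|}$ is bounded and Lipschitz. Since $\partial_{t_1}\partial_{t_2}U=e^{z(t_1+t_2)}(z^2F-F'')$, the term (\ref{exp}) contributes $e^{2zt}P$ to $\av{u^2}_x$ and $e^{2zt}R$ to $\av{\dot u^2}_x$, where
\begin{align}
P(z,b)&=\frac{Z(z)-Z(z+b)}{b},\nonumber\\
R(z,b)&=z^2P(z,b)+bZ(z+b). \label{PR}
\end{align}
The function $Z$ is the Laplace transform of $g$, that is, the transfer impedance of the cable:
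\begin{equation}
Z(z)=\!\int_0^\infty\!\! da\,g(x,a)e^{-za}
=\frac{\tau_v}{2\lambda_v}\frac{e^{-|x|\sqrt{1+z\tau_v}/\lambda_v}}{\sqrt{1+z\tau_v}}, \label{Z}
\end{equation}
with $\lambda_v^2=D\tau_v$ and principal square roots.

\section{Steady-state properties}
Steady values carry a bar. For constant rates, $1/\tau_v=\alpha_\ell+\bar\alpha_\me+\bar\alpha_\mi$ and $\sav{V}=\tau_v(\alpha_\ell E_\ell+\bar\alpha_\me E_\me+\bar\alpha_\mi E_\mi)$, while $\phi=0$ and $\bar A_\ms=\bar\alpha_\ms\lambda_\ms/2\tau_\ms$. Each term of Eq.~(\ref{K}) has the form (\ref{exp}) with $z=0$ and $b=1/\tau_\ms$. Therefore
\begin{align}
\sav{v^2}_x&=\sum_\ms\frac{\bar\alpha_\ms\lambda_\ms\bE_\ms^2}{2}\,\big[Z(0)-Z(1/\tau_\ms)\big],\nonumber\\
\sav{\dot v^2}_x&=\sum_\ms\frac{\bar\alpha_\ms\lambda_\ms\bE_\ms^2}{2\tau_\ms^2}\,Z(1/\tau_\ms), \label{steady}
\end{align}
which are Eqs.~(12) and (13) of Ref.~\cite{GR}. From here on we assume $\bar\alpha_\me>0$ and $\bE_\me\ne0$, so that excitation is present and drives a current. Both variances are then positive, as is the steady rate $\bar r_\muc$ of Eq.~(\ref{rbar}).

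\section{Firing-rate response}
Let $\alpha_\me=\bar\alpha_\me+\hat\alpha_\me e^{i\omega t}$ with $\omega>0$, real parts being understood, and hold inhibition constant. A hat denotes the amplitude of the term linear in $\hat\alpha_\me$. (For a static perturbation one simply differentiates the steady state with respect to $\bar\alpha_\me$.) Put
\begin{equation}
z=i\omega/2,\qquad b_\ms^\pm=1/\tau_\ms\pm z.
\end{equation}
Equations (\ref{mean}), (\ref{factor}) and (\ref{K}) give $\hat A_\mi=0$ and
\begin{gather}
\widehat\cH=\frac{\hat\alpha_\me}{1+i\omega\tau_\me},\quad
\mav{V}=\frac{\bE_\me\widehat\cH}{i\omega+1/\tau_v},\quad
\hat\phi=\frac{\widehat\cH}{i\omega},\nonumber\\
\hat f_\ms=\bE_\ms\hat\phi-\mav{V},\qquad
\hat A_\me=\frac{\hat\alpha_\me\lambda_\me}{2\tau_\me^2\,b_\me^+}. \label{hats}
\end{gather}

At first order only one of the three factors $f_\ms(t_1)f_\ms(t_2)A_\ms(t_2)$ in Eq.~(\ref{K}) is modulated. It carries either $e^{i\omega t_1}$ or $e^{i\omega t_2}$, and these are $e^{z(t_1+t_2)\pm z(t_1-t_2)}$. Every term is thus again of the form (\ref{exp}), with $b=b_\ms^-$ or $b=b_\ms^+$ and respective amplitudes
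\begin{equation}
c_\ms^-=\bE_\ms\bar A_\ms\hat f_\ms,\qquad c_\ms^+=c_\ms^-+\bE_\ms^2\hat A_\ms. \label{c}
\end{equation}
The terms containing $\dot\phi$ in Eq.~(\ref{undo}) are of second order, so
\begin{align}
\mav{v^2}_x&=\sum_{\ms,\pm}c_\ms^\pm P(z,b_\ms^\pm)-2\hat\phi\,\sav{v^2}_x,\nonumber\\
\mav{\dot v^2}_x&=\sum_{\ms,\pm}c_\ms^\pm R(z,b_\ms^\pm)-2\hat\phi\,\sav{\dot v^2}_x. \label{resp}
\end{align}
This is the exact linear response for all $x$ and all $\omega>0$. Inserting it in Eq.~(\ref{rhat}) of Appendix A gives the response of the upcrossing rate.

\runin{High-frequency asymptotics}
Set $x=0$ and let $\omega\to\infty$ in the linear response, with the other parameters fixed. Since $g\ge0$, all the impedances in Eq.~(\ref{resp}) are bounded in modulus by $Z(0)$. Also $|b_\ms^\pm|\sim\omega/2$, so $P=O(\omega^{-1})$ and $R=O(\omega)$.

By Eqs.~(\ref{hats}) and (\ref{c}), the quantities $\mav{V}$, $\hat\phi$ and $c_\ms^-$ are $O(\omega^{-2})$, whereas $\hat A_\me=O(\omega^{-1})$. It follows that $\mav{v^2}=O(\omega^{-2})$, and that every part of $\mav{\dot v^2}$ is $O(\omega^{-1})$ except the one proportional to $\hat A_\me$. For that part write $b=b_\me^+$. As $z/b=1+O(\omega^{-1})$,
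\begin{align}
\frac{R(z,b)}{b}&=\frac{z^2}{b^2}Z(z)+\Big(1-\frac{z^2}{b^2}\Big)Z(z+b)\nonumber\\
&=Z(z)+O(\omega^{-1})
\end{align}
and hence
\begin{equation}
\mav{\dot v^2}=\frac{\hat\alpha_\me\lambda_\me\bE_\me^2}{2\tau_\me^2}\,Z(i\omega/2)+O(\omega^{-1}). \label{dd}
\end{equation}
In Eq.~(\ref{rhat}) the amplitudes $\mav{V}$ and $\mav{v^2}$ are multiplied by at most one power of $\omega$, so they contribute $O(\omega^{-1})$. This leaves
\begin{equation}
\frac{\hat r_\muc}{\bar r_\muc}=\frac{\hat\alpha_\me\lambda_\me\bE_\me^2}{4\tau_\me^2\sav{\dot v^2}}\,Z(i\omega/2)+O(\omega^{-1}). \label{imp}
\end{equation}
Finally, $Z(i\omega/2)=(\tau_v/\lambda_v)(4+2i\omega\tau_v)^{-1/2}$ by Eq.~(\ref{Z}). We have proved that, for the model (\ref{mean}, \ref{fluc}) with $\bar\alpha_\me>0$, $\bE_\me\ne0$ and any threshold,
\begin{equation}
\boxed{\;\frac{\hat r_\muc}{\bar r_\muc}=
\frac{\hat\alpha_\me\tau_v\bE_\me^2}{4\tau_\me^2\sav{\dot v^2}}\frac{\lambda_\me}{\lambda_v}\frac{1}{\sqrt{2i\omega\tau_v}}+O(\omega^{-1}).\;} \label{main}
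\end{equation}
This is the main result, Eq.~(17), of Ref.~\cite{GR}, together with the order of the error.

The accompanying asymptotes, Eqs.~(14)--(16) there, also follow. Those of $\mav{V}$, $\mav{\dot V}=i\omega\mav{V}$ and $\mav{\dot v^2}$ are contained in Eqs.~(\ref{hats}) and (\ref{dd}). For the voltage variance, $Z(z)$ and $Z(z+b_\me^+)$ are both $O(\omega^{-1/2})$. The first sum in Eq.~(\ref{resp}) is therefore $O(\omega^{-5/2})$, and
\begin{equation}
\mav{v^2}\sim-2\hat\phi\,\sav{v^2}\sim-\frac{2\hat\alpha_\me\sav{v^2}}{(i\omega)^2\tau_\me}.
\end{equation}

\section{Discussion}
The derivation in Ref.~\cite{GR} solves four inhomogeneous differential equations in space for each synapse type. These govern the voltage-conductance covariance and the voltage autocovariance, each in steady and modulated form, and the last requires a four-term trial solution. The variance of $\dot v$ is then assembled in a further calculation. A spatial Fourier transform, which is mentioned there as an alternative, would leave the same cascade to be solved for each mode and then inverted. In the present proof the voltage-conductance covariances never appear and no covariance equation is solved. Equation (\ref{PR}) gives both variances at once, and modulation changes only its arguments and weights.

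The proof also isolates the origin of the exponent. At high frequency only the modulation of the noise intensity survives, and the neuron reports it through its input impedance at $\omega/2$. The square root is thus the familiar one of a cable's impedance. Since the geometry enters only through $Z$, the closed-end effects raised in the discussion of Ref.~\cite{GR} require no new calculation (Appendix C).

The approximations built into the model remain: the membrane is passive, the fluctuations are Gaussian and upcrossings stand in for spikes. Spatial uniformity of the mean conductance and voltage was used in Eqs.~(\ref{factor})--(\ref{U}), so position-dependent drive is not covered.

\section*{APPENDIX A. Upcrossing-rate dynamics}
As in Ref.~\cite{GR}, the rate is defined by Rice's expression \cite{Rice}
\begin{equation}
r_\muc=\int_0^\infty d\dot V\,\dot V\,\Psi(V_\mth,\dot V),
\end{equation}
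where $\Psi$ is the joint density of $V$ and $\dot V$ at the origin. Its linearisation is due to Badel \cite{Badel} and is rederived here for completeness. Let $v_\mth=V_\mth-\av{V}$. Given $V=V_\mth$, the slope $\dot V$ is Gaussian with mean and variance
\begin{equation}
m=\av{\dot V}+v_\mth\frac{\av{v\dot v}}{\av{v^2}},\qquad
\sigma^2=\av{\dot v^2}-\frac{\av{v\dot v}^2}{\av{v^2}}.
\end{equation}
With $N$ a standard normal variable, and provided $\av{v^2}$ and $\sigma$ are positive,
\begin{equation}
r_\muc=\frac{e^{-v_\mth^2/2\av{v^2}}}{\sqrt{2\pi\av{v^2}}}\,\av{\max(m+\sigma N,0)}. \label{rice}
\end{equation}
The last factor is a smooth function of $m$ and $\sigma$, equal to $\sigma/\sqrt{2\pi}+m/2+O(m^2/\sigma)$.

\subsection*{Steady state and linear response}
For constant drive $\av{\dot V}=\av{v\dot v}=0$, so $m=0$ and
\begin{equation}
\bar r_\muc=\frac{1}{2\pi}\sqrt{\frac{\sav{\dot v^2}}{\sav{v^2}}}\;e^{-\bar v_\mth^2/2\sav{v^2}}. \label{rbar}
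\end{equation}
Under modulation $\sigma^2=\av{\dot v^2}$ to first order, and $\mav{v\dot v}=i\omega\mav{v^2}/2$. The logarithmic derivative of Eq.~(\ref{rice}) is then
\begin{align}
\frac{\hat r_\muc}{\bar r_\muc}={}&\frac{\mav{\dot v^2}}{2\sav{\dot v^2}}-\frac{\mav{v^2}}{2\sav{v^2}}\label{rhat}\\
&+\bigg(\frac{\bar v_\mth}{\sav{v^2}}+i\omega\sqrt{\frac{\pi}{2\sav{\dot v^2}}}\bigg)
\bigg(\mav{V}+\frac{\bar v_\mth\mav{v^2}}{2\sav{v^2}}\bigg).\nonumber
\end{align}
In Eq.~(26) of Ref.~\cite{GR} the root multiplying $\mav{v\dot v}$ is printed with $\sav{v^2}$ in place of $\sav{\dot v^2}$. This does not affect the leading asymptote.

\section*{APPENDIX B. Dendritic model}
Here we justify differentiating Eq.~(\ref{U}) and expanding it in $\hat\alpha_\me$. Both steps rest on
\begin{equation}
\int_0^\infty da\,(1+a)\,g(x,a)<\infty, \label{integrable}
\end{equation}
which makes $g(x,a)$ integrable on the half-line and $g(x,a_1+a_2)$ integrable on the quadrant.

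\subsection*{Differentiability}
For bounded rates, $f_\ms$, $A_\ms$ and their first derivatives are bounded up to any finite time. The same is then true of $K$ and its first derivatives. The kink of $K$ on the diagonal gives
\begin{equation}
\partial_{t_1}\partial_{t_2}K=q(t_1)\,\delta(t_1-t_2)+M(t_1,t_2),
\end{equation}
where $q=\sum_\ms f_\ms^2(\dot A_\ms+2A_\ms/\tau_\ms)$. The off-diagonal part $M$ is bounded too, because no factor in Eq.~(\ref{K}) other than the exponential is differentiated twice. So $\partial_{t_1}\partial_{t_2}U$ is Eq.~(\ref{U}) with $M$ in place of $K$, plus
\begin{equation}
\int_{-\infty}^{\min(t_1,t_2)}dt'\,g(x,t_1+t_2-2t')\,q(t').
\end{equation}
By Eq.~(\ref{integrable}) and continuity of translation in $L^1$, this mixed derivative is continuous, as are $U$ and its first derivatives. The covariance of two difference quotients of $u$ is the average of $\partial_{t_1}\partial_{t_2}U$ over a small rectangle, and therefore converges. Hence $\dot u$ exists in mean square and its covariances are the corresponding derivatives of $U$.

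\subsection*{Weak oscillations}
Fix $\omega>0$ and take the real drive $\bar\alpha_\me+\hat\alpha_\me\cos\omega t$ with $|\hat\alpha_\me|<\bar\alpha_\me$. The functions $\cH$, $\phi$ and $A_\ms$ are exactly affine in $\hat\alpha_\me$. If $\cH_1$ and $V_1$ are the first-order parts of $\cH$ and $\av{V}$, the remainder $\rho=\av{V}-\sav{V}-V_1$ satisfies $\dot\rho=-\cH\rho-\cH_1V_1$. As $\cH\ge\alpha_\ell$, both $\rho$ and $\dot\rho$ are $O(\hat\alpha_\me^2)$ uniformly in time.

The first-order expansions of $f_\ms$ and $\dot f_\ms$ therefore have uniform $O(\hat\alpha_\me^2)$ remainders. So do those of $K$, its first derivatives, $q$ and $M$. By Eq.~(\ref{integrable}) these remainders contribute $O(\hat\alpha_\me^2)$ to the moments, as was used in Eq.~(\ref{resp}).

\section*{APPENDIX C. Sealed dendrite and isopotential model}
The explicit form of $g$ played no part in reaching Eq.~(\ref{imp}). We used only spatially uniform means and a non-negative, symmetric Green's function obeying the semigroup identity and Eq.~(\ref{integrable}). Under these conditions Eqs.~(\ref{steady}), (\ref{resp}) and (\ref{imp}) hold at the point where the threshold is tested, with $Z$ the input impedance there.

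\subsection*{Sealed dendrite}
Take Eqs.~(\ref{mean}, \ref{fluc}) on $0\le x\le L$ with $\partial_xv=0$ at both ends, and test the threshold at $x_0$. The Neumann Green's function has the properties above. By the method of images its diagonal value is $\sum_{n\in\mathbb Z}[g(2nL,a)+g(2x_0+2nL,a)]$, which is at most a constant times $(1+a^{-1/2})e^{-a/\tau_v}$. Summing Eq.~(\ref{Z}) over the images gives
\begin{equation}
Z(z)=\frac{\cosh(kx_0)\cosh(k(L-x_0))}{Dk\sinh(kL)},
\end{equation}
where $k=\sqrt{1+z\tau_v}/\lambda_v$. For $z=i\omega/2$ and large $\omega$ this is $1/(2Dk)$ at a fixed interior point and $1/(Dk)$ at an end, up to exponentially small terms. Equation (\ref{main}) therefore holds in the interior, and with an extra factor of two at either end. In each case $\sav{\dot v^2}$ is the local value from Eq.~(\ref{steady}).

\subsection*{Isopotential model}
With no spatial coordinate, the $\eta_\ms$ are white in time only and the $\lambda_\ms$ are dimensionless noise strengths. Now $g=e^{-a/\tau_v}$ and $Z(z)=\tau_v/(1+z\tau_v)$. Equation (\ref{imp}) shows that the whole response is $O(\omega^{-1})$, in agreement with Refs.~\cite{Badel,GR}.

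\end{document}
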